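# On the Maximal Order of Ostrowski-Type and Other Divided Difference Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ostrowski's method keeps its order four in Banach space when difference quotients are replaced by divided difference operators. We determine how far this transfer can go. Consider any method that chooses $n$ nodes adaptively and uses all values and all first-order integral divided differences at them. If the dimension is at least $n$, the maximal order is the tribonacci number $2,4,7,13,24,\ldots$ ($n=2,3,\ldots$), in place of the scalar order $2^{n-1}$. For Borel measurable methods, the bound holds on almost every polynomial system of degree four. It also holds for componentwise divided differences in dimension at least $5n$. In every infinite-dimensional real Banach space, Potra's order $1.839\ldots$ per node is the best that a deterministic method can guarantee from the integral data, even with unlimited memory. With integral divided differences of order up to $k$, in dimension at least $2k+2$, the order $2^{n-1}$ is attainable if and only if $n\le 2k+1$.

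**Keywords:** Ostrowski-type method; divided difference; Banach space; maximal order; tribonacci numbers

## 1. Introduction

The problem studied here is to approximate a simple solution $x_*$ of

$$F(x)=0,\tag{1}$$

where $F:D\subset E\to E_1$ is smooth, $E$ and $E_1$ are real Banach spaces, and $D$ is open and convex.

Argyros et al. [1] analyze an Ostrowski-type method from [2], whose step is

$$y=x-F'(x)^{-1}F(x),\qquad x^+=y-\big(2[y,x;F]^{-1}-F'(x)^{-1}\big)F(y).\tag{2}$$

They stress that this fourth-order method involves only the first derivative and a divided difference of order one. We ask how high an order can be reached with such operators.

For scalar equations, $n$ evaluations give order $2^{n-1}$ [3], and Colbrook [4] recently proved the Kung–Traub conjecture that this is maximal. In particular, one more evaluation raises Ostrowski's order from four to eight [5]. For systems, three-step methods with divided differences have been constructed with order seven [6,7]. Among methods with memory, Potra's [8] has order $1.839\ldots$, while scalar interpolation methods approach order two. Methods with second-order divided differences go back to Ulm [9].

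The known upper bounds do not explain these losses. Woźniakowski [10] introduced the order of information for operator equations, under conditions on the positions of the iterates. Castro Marín [11] proved the Cordero–Torregrosa bound for systems by embedding a scalar equation. For three values and one Jacobian his bound is eight, and no scalar embedding can lower it. We show that the losses are unavoidable in high dimension.

We first specify the methods. The *integral divided differences* are $[u_0;F]=F(u_0)$ and

$$[u_0,\ldots,u_r;F]=\int_{\xi_i\ge0,\ \sum\xi_i\le1}F^{(r)}\Big(u_0+\sum_{i=1}^r\xi_i(u_i-u_0)\Big)\,d\xi .\tag{3}$$

For $r=1$ this is the choice made in the examples of [1]. On the Euclidean space $\mathbb R^N$ one also uses the *componentwise* divided difference $[u,v;F]_c$, whose $s$th column is

$$\int_0^1\partial_sF\big(u^1,\ldots,u^{s-1},\,v^s+\xi(u^s-v^s),\,v^{s+1},\ldots,v^N\big)\,d\xi .\tag{4}$$

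**Definition 1.** *Let $k\ge1$. A method of class $\mathcal M_k$ generates nodes $x_2,x_3,\ldots$ from a starting point $x_1$. The node $x_{j+1}$ is an arbitrary function of $x_1$ and of the data*

$$[x_{i_0},\ldots,x_{i_r};F],\qquad 0\le r\le k,\quad 1\le i_0<\cdots<i_r\le j.$$

*For the class $\mathcal M_c$, the data are $F(x_i)$ and $[x_i,x_l;F]_c$ with $i,l\le j$, $i\ne l$, and we set $k=1$. A method has order $p$ with $n$ nodes at $x_*$ if $\|x_{n+1}-x_*\|=O(\|x_1-x_*\|^p)$ as $x_1\to x_*$.*

A rule that would be undefined returns $x_1$. Restarting from $x_{n+1}$ gives an iteration without memory, and the full sequence describes an iteration with unlimited memory.

Nodes may lie anywhere and may coincide. A double node supplies $F'(x)=[x,x;F]$, so method (2) uses the three nodes $x,x,y$. The class $\mathcal M_c$ covers the symmetrized operator of [12]. We count nodes only, so all divided differences between them are free.

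Our results are as follows.

- For $\mathcal M_1$ in dimension $N\ge n$, and for $\mathcal M_c$ in dimension $N\ge5n$, the maximal order with $n$ nodes is a tribonacci number. Each method with Borel rules obeys this bound on almost every quartic system (Theorems 1 and 3).
- In infinite dimension, the best $R$-order guaranteed by a method of class $\mathcal M_1$ is $1.839\ldots$. For $\mathcal M_k$ it lies between $2-4^{-k}$ and $2-4^{-k}/(4k+2)$ (Theorems 1 and 2).
- For $N\ge2k+2$, a Borel method of class $\mathcal M_k$ can guarantee order $2^{n-1}$ if and only if $n\le2k+1$ (Corollary 1).

For $k=1$ the method attaining the bounds is Potra's, and the new part is its optimality.

Section 2 treats the scalar sequences that bound the errors. Section 3 gives the methods and their local convergence. Section 4 constructs polynomials that divided differences cannot detect, and Section 5 derives the bounds on the order. Examples and conclusions follow in Sections 6 and 7.

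## 2. Majorizing and Minorizing Sequences

Throughout, $m=2k$. For $\theta\in[0,1)$, set $w_s=1$ for $1\le s\le m+1$ and $w_s=\theta$ for $s>m+1$. Define

$$p_1=1,\qquad p_{j+1}=\sum_{i=1}^j w_{j+1-i}\,p_i .\tag{5}$$

Let $\rho=\rho(\theta)>1$ be the solution of $\sum_{s\ge1}w_s\rho^{-s}=1$.

**Lemma 1.** *We have $p_{n+1}=2^{n-1}$ for $1\le n\le m+1$, and $p_{n+1}<2^{n-1}$ for $n\ge m+2$. Moreover,*

$$2-4^{-k}<\rho<2-(1-\theta)2^{-m-1},\qquad \tfrac15\rho^j\le p_j\le\rho^{j-1}.\tag{6}$$

**Proof.** The first assertion follows by comparing (5) with the recursion in which all weights equal one.

For $t>1$, the expressions $\sum w_st^{-s}-1$ and $t^{m+1}(2-t)-(1-\theta)$ have the same sign. The latter is negative at $t=2$. It is positive at $t=2-2^{-m}$, because $2(1-2^{-m-1})^{m+1}>1$. Together with $2-\rho=(1-\theta)\rho^{-m-1}$, this gives the bounds on $\rho$.

The estimate $p_j\le\rho^{j-1}$ follows by induction. Since the weights do not increase, $w_jp_1\ge(\rho-1)\sum_{s\ge j}w_s\rho^{j-1-s}$. Using this for the term $i=1$ of (5), induction gives $p_j\ge(\rho-1)\rho^{j-2}$. Finally, $(\rho-1)/\rho^2>1/5$ on $[7/4,2]$. □

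Set $\theta_1=0$ and $\theta_k=m/(m+1)$ for $k\ge2$. Write $P_j$ for the sequence (5) with $\theta=0$, and $Q_j$ for the sequence with $\theta=\theta_k$. For $k=1$ both are the tribonacci sequence

$$1,\ 1,\ 2,\ 4,\ 7,\ 13,\ 24,\ 44,\ldots,$$

and $\rho(0)=1.839\ldots$.

The errors will be majorized by sequences $K^{-1}\lambda^{P_j}$. For the lower estimates, take $\theta=\theta_k$, $\delta_1\in(0,1]$ and $\eta_j\in(0,1/4]$. Define the *minorizing sequence*

$$\delta_{j+1}=\eta_j\Pi_j,\qquad \Pi_j=\prod_{i=1}^j\delta_i^{\,w_{j+1-i}}.\tag{7}$$

Notice that $\delta_{j+1}\le\delta_j/4$, and that $\delta_j\le\delta_{j-1}\delta_{j-2}$ for $j\ge3$.

**Lemma 2.** *With $\rho=\rho(\theta_k)$, we have*

$$\delta_j=\delta_1^{Q_j}\prod_{i<j}\eta_i^{Q_{j-i}}\ \ge\ \Big(\delta_1\prod_{i\ge1}\eta_i^{5\rho^{-i}}\Big)^{Q_j}.\tag{8}$$

**Proof.** After taking logarithms, (7) is the recursion (5) with the inhomogeneous terms $\log\eta_j$. Superposition gives the identity. The inequality holds because $Q_{j-i}\le5\rho^{-i}Q_j$ by (6). □

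## 3. Local Convergence

The divided difference (3) is a symmetric $r$-linear operator that does not depend on the order of the nodes. We use the classical recurrence (see [13])

$$[u,u_1,\ldots,u_r;F]-[v,u_1,\ldots,u_r;F]=[u,v,u_1,\ldots,u_r;F](u-v).\tag{9}$$

Set $x_2=x_1$. For $j\ge2$, let $r=\min\{m,j-1\}$, $y_s=x_{j-s}$ and $h_s=y_{s-1}-y_s$. Define

$$B_j=\sum_{i=1}^{r}[y_0,\ldots,y_i;F](h_1,\ldots,h_{i-1}),\qquad x_{j+1}=x_j-B_j^{-1}F(x_j).\tag{10}$$

Although (10) displays divided differences of order up to $2k$, it belongs to $\mathcal M_k$. Indeed, $h_1,h_3,\ldots$ are the differences of the disjoint pairs $\{y_0,y_1\},\{y_2,y_3\},\ldots$. By (9), each of them lowers the order by one. The $i$th term contains $\lfloor i/2\rfloor$ of them, so it is computed from divided differences of order $\lceil i/2\rceil\le k$.

For $k=1$ we get $B_2=F'(x_1)$ and, for $j\ge3$, Potra's operator [8]

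$$B_j=[y_0,y_1;F]+[y_2,y_0;F]-[y_2,y_1;F].\tag{11}$$

In particular, $x_3$ is Newton's iterate and $x_4$ is Ostrowski's. In the class $\mathcal M_c$ we use (11) with componentwise divided differences.

Denote by $U[x,R]$ the closed ball with center $x$ and radius $R$. The conditions (C) are:

**(C1)** $F(x_*)=0$ and $F'(x_*)$ is invertible.

**(C2)** $U[x_*,R]\subset D$, $F$ is of class $C^{m+1}$, and $\|F'(x_*)^{-1}F^{(i)}(x)\|\le L$ for $x\in U[x_*,R]$ and $2\le i\le m+1$.

**Theorem 1.** *Suppose that (C) holds, and set $K=\max\{2,\,1/R,\,2L(2m^2+1)\}$. If $\lambda=K\|x_1-x_*\|<1$, then method (10) is well defined and*

$$\|x_j-x_*\|\le K^{-1}\lambda^{P_j}\qquad\text{for each }j\ge1.\tag{12}$$

*Thus it has order $P_{n+1}$ with $n$ nodes, and $R$-order at least $\rho(0)$. The same holds for the componentwise version of (11), with a constant $K$ that also depends on $N$.*

**Proof.** We may assume $F'(x_*)=I$. Estimate (12) holds for $j=1,2$. Suppose that it holds up to some $j\ge2$, and set $\tau_s=\lambda^{P_{j-s}}$. By (5),

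$$\tau_{s-1}\le\tau_s\cdots\tau_r\quad(1\le s\le r),\qquad \tau_0\cdots\tau_r=\lambda^{P_{j+1}}.\tag{13}$$

Repeated use of (9) gives

$$F'(y_0)=\sum_{i=1}^r[y_0,\ldots,y_i;F](y_0-y_1,\ldots,y_0-y_{i-1})+[y_0,y_0,y_1,\ldots,y_r;F](y_0-y_1,\ldots,y_0-y_r).$$

Both $y_0-y_s$ and $h_s$ have norm at most $2\tau_s/K\le\tau_s$. Hence the last term has norm at most $(2L/K)\tau_1\cdots\tau_r$.

In the sum, replace the vectors $y_0-y_s$ by $h_s$ one at a time. Their difference $y_0-y_{s-1}$ vanishes for $s=1$. Otherwise its norm is at most $(2/K)\tau_s\cdots\tau_r$, by (13). So each replacement also costs at most $(2L/K)\tau_1\cdots\tau_r$, and

$$\|F'(y_0)-B_j\|\le(2Lm^2/K)\,\tau_1\cdots\tau_r .$$

Both $I$ and $[y_0,x_*;F]$ lie within $L\tau_0/K$ of $F'(y_0)$. By (13) and the choice of $K$, both lie within $\frac12\tau_1\cdots\tau_r$ of $B_j$. The Banach lemma gives $\|B_j^{-1}\|\le2$. Now (12) for $j+1$ follows from (13) and

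$$x_{j+1}-x_*=B_j^{-1}\big(B_j-[y_0,x_*;F]\big)(y_0-x_*).$$

In the componentwise case, $\Phi(u,v)=[u,v;F]_c$ is of class $C^2$ near $(x_*,x_*)$, and $\Phi(u,u)=F'(u)$. For $j\ge3$,

$$F'(y_0)-B_j=\Phi(y_0,y_0)-\Phi(y_0,y_1)-\Phi(y_2,y_0)+\Phi(y_2,y_1)=O(\|y_0-y_1\|\,\|y_0-y_2\|).$$

The rest of the proof is unchanged. □

## 4. Invisible Polynomials

For a continuous polynomial $g:E\to\mathbb R$, set $\|g\|=\sum_r\|g^{(r)}(0)\|/r!$. This norm is submultiplicative, and $\|g'(x)\|\le\|g\|$ for $\|x\|\le1/2$. We call $g$ *invisible* at $x_1,\ldots,x_j$ if all its data in Definition 1 vanish. Adding $g(x)a$ to $F(x)$, with $a\in E_1$, then leaves $x_1,\ldots,x_{j+1}$ unchanged.

We need invisible polynomials that are large at a given point $z$. In this section $\|x_1\|,\|z\|\le1/2$, and the other nodes are arbitrary. The letters $c,C$ denote positive constants that depend only on $k$, and also on $N$ in the class $\mathcal M_c$.

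Let $A_i$ be the affine hull of $x_1,\ldots,x_i$, and assume that $d_i=\operatorname{dist}(z,A_i)>0$ for $i\le j$. Then $1\ge d_1\ge d_2\ge\cdots$. By the Hahn–Banach theorem there are affine functions $\ell_i$ with

$$\ell_i=0\text{ on }A_i,\qquad \ell_i(z)=d_i,\qquad \|\ell_i'\|=1,\qquad \|\ell_i\|\le2 .$$

If $\ell$ is affine and $\varphi$ is a polynomial in one variable, the Hermite–Genocchi formula gives

$$[u_0,\ldots,u_r;\varphi\circ\ell]=\varphi[\ell(u_0),\ldots,\ell(u_r)]\,(\ell')^{\otimes r}.\tag{14}$$

This vanishes if $\ell(u_0),\ldots,\ell(u_r)$ is a sublist of the zeros of $\varphi$, listed with multiplicity. Such reductions to one variable are standard in Kergin interpolation [13].

**Lemma 3.** *Let $u_1,\ldots,u_r\in E$, and let $f_1,\ldots,f_r$ be linear functionals of norm at most one. There is a functional $f$ in their span such that*

$$g(x)=\prod_{i=1}^r\frac{f(x-u_i)}{1+|f(u_i)|}$$

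*satisfies $\|g\|\le1$ and $|g(z)|\ge(5r^2)^{-r}\prod_i\min\{1,|f_i(z-u_i)|\}$.*

**Proof.** Let $f=r^{-1}\sum\xi_if_i$, with $\xi_i$ independent and uniform on $[-1,1]$. Conditioning on all variables except $\xi_i$ shows that $|f(z-u_i)|<|f_i(z-u_i)|/(2r^2)$ has probability at most $1/(2r)$. Choose $f$ for which none of these events occurs. Then use $1+|f(u_i)|\le\frac32+|f(z-u_i)|$ and $t/(\frac32+t)\ge\frac25\min\{1,t\}$. □

Taking all the nodes as the $u_i$, with norming functionals $f_i$, gives an invisible polynomial of degree $j$ for every $\mathcal M_k$, with

$$\|g\|\le1,\qquad |g(z)|\ge(5j^2)^{-j}\prod_{i=1}^j\min\{1,\|z-x_i\|\}.\tag{15}$$

This estimate corresponds to the scalar order $2^{n-1}$. For $k=1$, only the last three nodes need contribute a small factor.

**Lemma 4.** *In the class $\mathcal M_1$, for $j\ge3$, there is an invisible $g$ of degree at most four with $\|g\|\le1$ and $|g(z)|\ge c\,d_{j-2}d_{j-1}d_j$.*

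**Proof.** It suffices to bound $|g(z)|/\|g\|$ from below. Write $X,Y,Z$ for $\ell_{j-2},\ell_{j-1},\ell_j$, and $\alpha\ge\beta\ge\gamma$ for their values at $z$. Set $a=x_{j-1}$ and $b=x_j$, and call the other nodes *old*. For $u=a,b$, let

$$r_u=\max\{|X'(z-u)|,\ |Y'(z-u)|,\ |Z'(z-u)|\}.$$

Then $r_a\ge\beta$ and $r_b\ge\gamma$.

*Case 1: $\gamma\ge\alpha\beta$.* Take $g=Z^2$, which vanishes on $A_j$ together with its derivative.

*Case 2: $\gamma<\alpha\beta$, and either $r_a\ge1$ or $r_ar_b\ge\beta^2/100$.* Apply Lemma 3 to the list $x_1,x_1,a,b$, with functionals chosen from $X',Y',Z'$. The functional $f$ is constant on the old nodes, so $g$ is invisible by (14). Moreover,

$$|g(z)|\ge c\,\alpha^2\min\{1,r_a\}\min\{1,r_b\}.$$

This is at least $c\alpha^2\gamma$ if $r_a\ge1$, and at least $c\alpha^2\beta^2/100$ otherwise. Both bounds suffice.

*Case 3: $r_a<1$ and $r_ar_b<\beta^2/100$.* Now $r_b\le\beta/100$, so $X(b)/\alpha$ and $Y(b)/\beta$ lie in $[0.99,1.01]$. Set

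$$\sigma=X(b)/Y(b),\qquad V=\sigma Y,\qquad W=X-V.$$

Then $1+\sigma\le3\alpha/\beta$. The function $V$ vanishes at all nodes except $b$, where it equals $X(b)$. The function $W$ vanishes at all nodes except possibly $a$, where it equals $X(a)$. Define

$$q=V\big(V-\tfrac23X(b)\big)-W\big(W-\tfrac23X(a)\big),\qquad g=Zq.$$

Since $\int_0^1\xi(\xi-\frac23)\,d\xi=0$, both terms of $q$ have mean zero on the segment between any two nodes with distinct indices. On $A_j$ we have $g=0$ and $g'=qZ'$. Hence $g$ is invisible.

The terms of size $\sigma^2$ cancel in $q$, because

$$q=X(V-W)-\tfrac23X(b)V+\tfrac23X(a)W.$$

As $|X(a)|\le\alpha+r_a\le2$, it follows that $\|g\|\le C\alpha/\beta$. Since $W(b)=0$, we also have

$$|W(z)|\le3\alpha r_b/\beta\le0.03\alpha,\qquad |X(a)W(z)|\le(\alpha+r_a)\,3\alpha r_b/\beta\le0.06\alpha^2.$$

Therefore $q(z)\ge(0.94-\frac23\cdot1.01\cdot1.03-0.04)\alpha^2\ge\alpha^2/5$. Thus $|g(z)|/\|g\|\ge c\alpha\beta\gamma$. □

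For the class $\mathcal M_c$, split the coordinates into five consecutive nonempty blocks $I_1,\ldots,I_5$.

**Definition 2.** *Fix a sequence (7). In the class $\mathcal M_k$, the point $z$ is separated from $x_1,\ldots,x_j$ if $\operatorname{dist}(z,A_i)\ge\delta_i$ for each $i\le j$. In the class $\mathcal M_c$, we require this inequality after projection onto each block, and we also require every coordinate of $z-x_i$ to have modulus at least $\delta_i$.*

**Lemma 5.** *In the class $\mathcal M_c$, let $j\ge3$ and let $z$ be separated from $x_1,\ldots,x_j$. Then there is an invisible $g$ of degree at most four with $\|g\|\le1$ and $|g(z)|\ge c\,\delta_{j-2}\delta_{j-1}\delta_j$.*

**Proof.** Keep $a,b$ and the term "old" as above, but write $\alpha,\beta,\gamma$ for $\delta_{j-2},\delta_{j-1},\delta_j$. Then $\gamma\le\alpha\beta$. Let $X_\nu,Y_\nu,Z_\nu$ be the functions $X,Y,Z$ formed from the projections onto block $I_\nu$. Their values at $z$ are at least $\alpha,\beta,\gamma$, respectively. Let $u,v$ be nodes with distinct indices.

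*Case 1: $|z^s-b^s|\ge\beta/(100\sqrt N)$ for some $s\in I_2\cup I_4$.* Take

$$g(x)=X_1(x)\,\varphi(x^s)\,X_5(x),\qquad \varphi(t)=\frac{(t-a^s)(t-b^s)}{(1+|a^s|)(1+|b^s|)}.$$

Then $\|g\|\le4$, $|g(z)|\ge c\alpha^2\beta^2\ge c\alpha\beta\gamma$, and $g$ vanishes at the nodes.

The columns of $[u,v;g]_c$ before the $s$th contain the factor $\varphi(v^s)X_5(v)=0$. Those after it contain the factor $X_1(u)\varphi(u^s)=0$. The $s$th column is $X_1(u)\varphi[u^s,v^s]X_5(v)$. It vanishes if $u$ or $v$ is old, and otherwise because $\varphi[a^s,b^s]=0$.

*Case 2: there is no such $s$.* The projections of $z-b$ onto $I_2$ and $I_4$ then have norm at most $\beta/100$. For $\nu=2,4$, define $V_\nu,W_\nu$ as in Lemma 4, and set $\alpha_\nu=X_\nu(z)$ and $\beta_\nu=Y_\nu(z)$. As there, $\|V_\nu\|\le C\alpha_\nu/\beta_\nu$ and $|W_\nu(z)|\le0.03\alpha_\nu$. Take

$$g=Z_3q,\qquad q=V_2V_4-W_2W_4=X_2V_4+V_2X_4-X_2X_4 .$$

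Then $q(z)\ge0.9\alpha_2\alpha_4$ and $\|q\|\le C\max_\nu\alpha_\nu/\beta_\nu$. Hence $|g(z)|/\|g\|\ge c\alpha\beta\gamma$.

The polynomial $g$ vanishes at the nodes. The columns of $[u,v;g]_c$ outside $I_3$ contain the factor $Z_3(u)=0$ or $Z_3(v)=0$. Those in $I_3$ contain the factor $V_2(u)V_4(v)-W_2(u)W_4(v)$, which is zero because $u$ and $v$ have distinct indices. □

For larger $k$, the cancellation used in Lemma 4 is supplied by the next lemma. For $0\le s\le m$, let $v_s\in\mathbb R^{m+1}$ have its first $s$ coordinates equal to one and the others zero. Call a monomial *triangular* if it divides some $t_{i_1}\cdots t_{i_m}$ with $i_s\le s$ for every $s$.

**Lemma 6.** *There is a polynomial $q(t_1,\ldots,t_m)$ such that:*

*(a) all its monomials are triangular;*

*(b) $q(1,\ldots,1)\ne0$;*

*(c) $G=t_{m+1}q$ has zero divided differences of order at most $k$ at the nodes $v_0,\ldots,v_m$, where $v_0$ may be repeated and each other node is used at most once.*

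**Proof.** Set $\mu_i=t_i-t_{i+1}$ for $i<m$, and $\mu_m=t_m$. Then $\sum\mu_i=t_1$, and $\mu_i(v_s)$ equals one for $s=i$ and zero otherwise. With $[\zeta^r]$ denoting the coefficient of $\zeta^r$, define the homogeneous polynomial of degree $m$

$$H=(\mu_{m-1}-\mu_m)\,[\zeta^{m-1}]\ e^{-t_1\zeta}\prod_{i=1}^{m-2}(1+\mu_i\zeta).\tag{16}$$

Let $\widehat H$ be its symmetric $m$-linear form, and set

$$q(t)=\sum_{i=0}^m\widehat H\big((t-v_s)_{0\le s\le m,\ s\ne i}\big).$$

(a) Each term of (16) is a multiple of a product of $m$ linear forms. The first form is $t_1$, the $(i+1)$th is $\mu_i$ or $t_1$ for $1\le i\le m-2$, and the last is $t_{m-1}-2t_m$. So the monomials of $H$ are triangular, and the coefficient of $t_1\cdots t_m$ is $2$. Since $q$ is a linear combination of $H$ and its partial derivatives, (a) follows.

(b) At $t=v_m$ only the term $i=m$ survives. Thus

$$m!\,q(v_m)=\prod_{s=1}^m(\partial_s+\cdots+\partial_m)H.$$

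The index sum of each monomial of $H$ is at most $1+\cdots+m$. Each derivative in the expanded product has a larger index sum, except $\partial_1\cdots\partial_m$. Hence $q(v_m)=2/m!$.

(c) We claim that each monomial of $H$, written in the variables $\mu_i$, involves at most $k$ of them. Indeed, $H$ is a linear combination of the products

$$(\mu_{m-1}-\mu_m)(\mu_{m-1}+\mu_m)^r\ \cdot\ [\zeta^{m-1-r}]\prod_{i=1}^{m-2}(1+\mu_i\zeta)e^{-\mu_i\zeta}.$$

The series $(1+x)e^{-x}$ has no linear term. So a monomial of the second factor involves at most $(2k-1-r)/2$ variables. This means at most $k-1$ for $r\le1$, and at most $k-2$ for $r\ge2$. A monomial of the first factor involves one variable for $r\le1$, and at most two for $r\ge2$. This proves the claim.

By polarization, $t_{m+1}H$ is therefore a linear combination of powers $\ell^{m+1}$, where each $\ell$ is a linear form in $t_{m+1}$ and at most $k$ of the $\mu_i$. Now $G/(m+1)$ is the symmetric form of $t_{m+1}H$ evaluated at $(t-v_0,\ldots,t-v_m)$. Hence $G$ is a linear combination of the polynomials

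$$\prod_{s=0}^m\big(\ell(t)-\ell(v_s)\big).$$

For each such $\ell$, at least $k+1$ of the numbers $\ell(v_s)$ are zero. So the image under $\ell$ of any allowed list of at most $k+1$ nodes is a sublist of $\ell(v_0),\ldots,\ell(v_m)$. Formula (14) gives (c). □

**Proposition 1.** *In the class $\mathcal M_k$ or $\mathcal M_c$, let $z$ be separated from $x_1,\ldots,x_j$. Then there is an invisible polynomial $g$ with*

$$\|g\|\le1,\qquad |g(z)|\ge c_j\Pi_j,\qquad c_j=c\,(5j^2)^{-j}\le1.\tag{17}$$

*Its degree is at most four if $k=1$, and at most $j$ if $k\ge2$.*

**Proof.** For $j\le m+1$, use (15). In the class $\mathcal M_c$, take instead every $f_i$ in Lemma 3 to be the first coordinate; the two kinds of divided difference agree on functions of one coordinate. For $k=1$ and $j\ge4$, use Lemmas 4 and 5.

Now let $k\ge2$, $j\ge m+2$ and $\theta=m/(m+1)$. Set $J=j-m$ and, for $0\le i\le m$,

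$$y_i=x_{J+i},\qquad \varepsilon_i=\delta_{J+i},\qquad \sigma_i=\min\{1,\|z-y_i\|\}/\varepsilon_i\ \ge1 .$$

Let $\Delta=\delta_1\cdots\delta_{J-1}$ and $S=\sigma_1\cdots\sigma_m$. Then $\Pi_j=\Delta^\theta\varepsilon_0\cdots\varepsilon_m$. If $S\ge\Delta^{\theta-1}$, then (15) already gives (17).

Suppose that $S<\Delta^{\theta-1}$. By (7), $\varepsilon_i\le\frac14\Delta^\theta\varepsilon_{i-1}$ for $1\le i\le m$. Since $\theta\ge1/2$, we obtain $\sigma_i\varepsilon_i\le\varepsilon_{i-1}/4<1$. Therefore

$$\|z-y_i\|=\sigma_i\varepsilon_i\le\varepsilon_{i-1}/4\qquad(1\le i\le m).$$

Set $y_{m+1}=z$. For $1\le i\le m+1$, set $h_i=y_i-y_{i-1}$ and $L_i=\ell_{J+i-1}$. Then

$$L_i'h_s=0\ \ (s<i),\qquad L_i'h_i=L_i(y_i)\ge\varepsilon_{i-1}/2,\qquad \|h_s\|\le2\sigma_{s-1}\varepsilon_{s-1}\ \ (s\ge2).$$

Define affine functions, for $i=m+1,m,\ldots,1$ in turn, by

$$T_i=\frac1{L_i(y_i)}\Big(L_i-\sum_{s>i}(L_i'h_s)\,T_s\Big).$$

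They vanish at $x_1,\ldots,x_J$, and $T_i'h_s$ equals one for $s=i$ and zero otherwise. Thus $T=(T_1,\ldots,T_{m+1})$ maps $x_1,\ldots,x_J$ to $v_0$, maps $y_s$ to $v_s$ for $s\le m$, and maps $z$ to $(1,\ldots,1)$.

The numbers $\tau_i=\varepsilon_{i-1}\|T_i\|$ satisfy $\tau_i\le4+4\sum_{s>i}\sigma_{s-1}\tau_s$. Downward induction gives $\tau_i\le C\sigma_i\cdots\sigma_m$. Hence

$$\|T_i\|\le CS/\varepsilon_{i-1}\ \ (i\le m),\qquad \|T_{m+1}\|\le4/\varepsilon_m .$$

Take $g=G\circ T$. By Lemma 6(b,c), $g$ is invisible and $g(z)$ is a nonzero constant depending only on $k$. The bounds $CS/\varepsilon_{i-1}$ are at least one and increase with $i$. So Lemma 6(a) yields

$$\|g\|\le\frac{CS^m}{\varepsilon_0\cdots\varepsilon_m}\le\frac{C\Delta^{-\theta}}{\varepsilon_0\cdots\varepsilon_m}=\frac C{\Pi_j}.$$

Normalizing $g$ gives (17). □

## 5. Maximal Order

We begin with a counterpart of (12) for methods with unlimited memory. Building a single function from successive undetectable corrections is an idea of Brent, Winograd and Wolfe [14], also used in [4]. Moving the solution in an unexplored direction is the resisting oracle technique of [15].

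**Theorem 2.** *There is $c>0$, depending only on $k$, with the following property. Let $E$ be an infinite-dimensional real Banach space, let $0<\varepsilon\le1/8$, and take any method of class $\mathcal M_k$ started at $x_1=0$. Then there is an analytic $F:E\to E$, with $\|F'(x)-I\|\le1/2$ on $U[0,1/2]$ and exactly one zero $x_*$ in this ball, such that*

$$\varepsilon\le\|x_1-x_*\|\le3\varepsilon,\qquad \|x_j-x_*\|\ge(c\varepsilon)^{Q_j}\quad\text{for each }j\ge1.$$

*The operator $F$ satisfies (C) with $R$ and $L$ depending only on $k$. If $k=1$, it is a polynomial of degree at most four.*

**Proof.** Use (7) with $\delta_1=\varepsilon$ and $\eta_j=c_j/(24\,j!)$. Choose $z_1$ with $\|z_1\|=2\varepsilon$, and set $F_1(x)=x-z_1$. We construct points $z_j$ and operators $F_j$ with

$$F_j(z_j)=0,\qquad \operatorname{dist}(z_j,A_j)\ge2\delta_j,\qquad \|z_{j+1}-z_j\|=3\delta_{j+1},\qquad F_{j+1}=F_j+g_ja_j .$$

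Here $x_1,\ldots,x_j$ are the first nodes generated for $F_j$, and $g_j$ is invisible at them. Moreover, $\|g_j\|\le1$ and $\|a_j\|\le1/(4\,j!)$. In particular, $\|F_j'-I\|\le1/2$ on $U[0,1/2]$.

Given $F_j$ and $z_j$, let $x_{j+1}$ be the next node for $F_j$. There are a functional $f$ of norm one that is constant on $A_{j+1}$ and a unit vector $v$ with $f(v)\ge2/3$. For one choice of sign, $z_{j+1}=z_j\pm3\delta_{j+1}v$ has distance at least $2\delta_{j+1}$ from $A_{j+1}$.

Since $3\sum_{s>i}\delta_s\le\delta_i$, we have $\|z_{j+1}-z_i\|\le\delta_i$ for $i\le j$. Thus $\|z_{j+1}\|\le3/8$, and $z_{j+1}$ is separated from $x_1,\ldots,x_j$. Let $g_j$ be given by Proposition 1 at $z_{j+1}$, and set

$$a_j=-F_j(z_{j+1})/g_j(z_{j+1}).$$

Then $F_{j+1}(z_{j+1})=0$ and $\|a_j\|\le6\delta_{j+1}/(c_j\Pi_j)=1/(4\,j!)$. By invisibility, $F_{j+1}$ generates the same nodes $x_1,\ldots,x_{j+1}$. This completes the induction.

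As $\deg g_j\le\max\{4,j\}$, the sequence $F_j$ converges with all derivatives on bounded sets to an analytic $F$. The points $z_j$ converge to a zero $x_*$ of $F$, with $\|x_*-z_j\|\le\delta_j$. The bound on $F'-I$ gives uniqueness in $U[0,1/2]$. The bound $\sum\|a_j\|\,\|g_j\|\le1/2$ gives (C) with $R=1/8$ and $L=L(k)$.

The operators $F$ and $F_j$ have the same data at $x_1,\ldots,x_j$. So the method applied to $F$ generates the constructed nodes, and $\|x_j-x_*\|\ge\delta_j$. Finally, the infinite product in (8) is positive, because $|\log\eta_j|=O(j\log(j+1))$. □

**Remark 1.** By Theorems 1 and 2 and Lemma 1, the best $R$-order that $\mathcal M_k$ can guarantee in infinite dimension lies in $[\rho(0),\rho(\theta_k)]$. It equals $1.839\ldots$ for $k=1$. For every $k$, its distance from two lies between $4^{-k}/(4k+2)$ and $4^{-k}$.

The next theorem shows that the obstruction is typical in finite dimension. Let $\mathcal P$ be the space of real polynomials of degree at most $d$ on $\mathbb R^N$. The Gaussian conditioning in the proof is a standard tool of information-based complexity [16].

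**Theorem 3.** *Take a method on $\mathbb R^N$ with Borel rules, either of class $\mathcal M_k$ with $N\ge n$, or of class $\mathcal M_c$ with $N\ge5n$. Let $d\ge4$ if $k=1$, and $d\ge n$ if $k\ge2$. Then, for Lebesgue almost every $F\in\mathcal P^N$, every simple zero $x_*$ of $F$ and every $p>Q_{n+1}$, the set*

$$\{x_1:\ \|x_{n+1}-x_*\|\le\|x_1-x_*\|^p\}$$

*has Lebesgue density zero at $x_*$. In particular, the order with $n$ nodes at $x_*$ is at most $Q_{n+1}$.*

**Proof.** In the class $\mathcal M_c$, choose the five blocks of size at least $n$.

*Step 1: localization.* The set of pairs $(F,x_*)$ with $x_*$ a simple zero is second countable. So it suffices to treat a neighborhood of one pair $(F_0,z_0)$. After a translation, $z_0=0$. Set $J=F_0'(0)$. The implicit function theorem gives an open ball $\mathcal B$ about $F_0$ and a smooth, locally unique zero $z=z(F)$ for $F\in\mathcal B$, with

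$$\|z\|<1/4,\qquad \|F'(z)^{-1}J-I\|\le1/2 .$$

In this proof, constants may also depend on $\mathcal B,n,N,d$.

*Step 2: variation along a line.* Let $\ell$ be affine with unit gradient, let $g\in\mathcal P$ satisfy $\|g\|\le1$, and let $0<\eta\le1/6$. For any $F\in\mathcal P^N$, set $F_t=F+t\,g\,J\nabla\ell$. We claim that

$$\{t:\ F_t\in\mathcal B,\ |\ell(z(F_t))|<\eta\,|g(z(F_t))|\}$$

has measure at most $8\eta$.

On the interval where $F_t\in\mathcal B$, we have $dz/dt=-g(z)v$, where $v=F_t'(z)^{-1}J\nabla\ell$ and $\|v-\nabla\ell\|\le1/2$. Thus $g(z)$ solves a homogeneous linear differential equation in $t$. It either vanishes identically, in which case the set is empty, or never vanishes. In the latter case $h=\ell(z)/g(z)$ satisfies

$$\frac{dh}{dt}=-\langle\nabla\ell,v\rangle+h\,g'(z)v\le-\tfrac12+\tfrac32|h|\le-\tfrac14\qquad\text{whenever }|h|\le\tfrac16 .$$

So $h$ visits $(-\eta,\eta)$ at most once, for a time at most $8\eta$. This proves the claim.

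*Step 3: conditioning.* Give $\mathcal P$ a Euclidean norm that dominates $\|\cdot\|$. Let the components of $F$ be independent standard Gaussian elements of $\mathcal P$. This law is equivalent to Lebesgue measure.

Fix $x_1\in U[0,1/2]$. Let $\mathcal I_j$ denote the data at the first $j$ nodes. Let $\mathcal V_j\subset\mathcal P$ be the subspace invisible at these nodes, with $\mathcal V_0=\mathcal P$. The space $\mathcal V_j$ is a Borel function of $\mathcal I_{j-1}$. Given $\mathcal I_{j-1}$, the new data are equivalent to the projection of $F$ onto $(\mathcal V_{j-1}\ominus\mathcal V_j)^N$. Orthogonal components of a standard Gaussian vector are independent. By induction, given $\mathcal I_j$, the projection of $F$ onto $\mathcal V_j^N$ is standard Gaussian and the complementary projection is known.

Set $\Lambda_j(x)=\max\{|g(x)|:g\in\mathcal V_j,\ \|g\|\le1\}$. If $(g_i)$ is an orthonormal basis of $\mathcal V_j$, then $\Lambda_j\le C\max_i|g_i|$. Let $\ell$ be an affine function with unit gradient that is a Borel function of $\mathcal I_j$. Apply Step 2 to each $g_i$. Fubini's theorem and the boundedness of the one-dimensional Gaussian density give

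$$\operatorname{Prob}\big(F\in\mathcal B,\ |\ell(z)|<\eta\Lambda_j(z)\ \big|\ \mathcal I_j\big)\le C\eta.\tag{18}$$

After enlarging $C$, this holds for every $\eta>0$.

*Step 4: counting starting points.* Let $0<\varepsilon,\eta\le1/4$. Use (7) with $\delta_1=\eta\varepsilon$ and $\eta_j=\eta$. By (8), $\delta_{n+1}=\varepsilon^{Q_{n+1}}\eta^b$, where $b=Q_1+\cdots+Q_{n+1}$. Call $x_1$ *exceptional* for $F\in\mathcal B$ if

$$\|x_1-z\|\le\varepsilon\quad\text{and}\quad\|x_{n+1}-z\|<\delta_{n+1}.$$

At each stage $j\le n$ choose affine test functions with unit gradient, as Borel functions of $\mathcal I_j$:

- For $j<n$ in $\mathcal M_k$, take one function vanishing on $A_{j+1}$. It exists because $\dim A_{j+1}<n\le N$.
- For $j<n$ in $\mathcal M_c$, take one such function of each block of variables, together with the functions $x^s-x_{j+1}^s$, $1\le s\le N$.
- For $j=n$, take $x^1-x_{n+1}^1$.

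Suppose that $x_1$ is exceptional and that $z$ is separated from $x_1$. Let $j\le n$ be the largest index such that $z$ is separated from $x_1,\ldots,x_j$. By Proposition 1, some test function of stage $j$ satisfies

$$|\ell(z)|<\delta_{j+1}=\eta\Pi_j\le(\eta/c_j)\Lambda_j(z).$$

We also have $\|F(x_1)\|\le C\varepsilon$. This last event is determined by $\mathcal I_1$. Its probability is at most $C\varepsilon^N$, since the components of $F(x_1)$ are independent Gaussians with variance bounded below. By (18), for each fixed $x_1$ the situation just described has probability at most $C\eta\varepsilon^N$.

For each $F\in\mathcal B$, the points $x_1\in U[z,\varepsilon]$ from which $z$ is not separated have volume at most $C\eta\varepsilon^N$. Integrating over $x_1\in U[0,1/2]$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal B}(F)\ \varepsilon^{-N}\operatorname{vol}\{\text{exceptional }x_1\}\big]\le C\eta .$$

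Take $\varepsilon=2^{-\nu}$ and $\eta=\nu^{-2}$, and sum over $\nu\ge2$. For almost every $F\in\mathcal B$, the exceptional fraction of $U[z,2^{-\nu}]$ tends to zero. If $p>Q_{n+1}$ and $\nu$ is large, every other point of this ball satisfies

$$\|x_{n+1}-z\|\ge2^{-\nu Q_{n+1}}\nu^{-2b}>2^{-\nu p}\ge\|x_1-z\|^p .$$

This proves the theorem. □

Since $P_j=Q_j$ for $k=1$, Theorems 1 and 3 determine the maximal order exactly for both kinds of first-order divided difference, in the stated dimensions. For all $k$, they decide when the scalar order survives.

**Corollary 1.** *Let $N\ge2k+2$. There is a method of class $\mathcal M_k$ on $\mathbb R^N$, with Borel rules, that has order $2^{n-1}$ with $n$ nodes at every simple zero of every smooth system if and only if $n\le2k+1$.*

**Proof.** For $n\le m+1$, use Theorem 1 and Lemma 1.

For $n\ge m+2$, repeat the proof of Theorem 3 with $d=n$ and two changes. First, keep (7) for $j\le m+2$, but set $\Pi_j=\delta_1\cdots\delta_j$ for $j\ge m+3$. Second, for the nodes with $i\ge m+3$, require only $\|z-x_i\|\ge\delta_i$ and use the test function $x^1-x_i^1$.

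Functions vanishing on affine hulls are now needed only for the first $m+2\le N$ nodes. For $j\ge m+3$, estimate (15) replaces Proposition 1. The exponent of $\varepsilon$ in $\delta_{m+3}$ is $Q_{m+3}<2^{m+1}$, and each later exponent is the sum of all preceding ones. So the exponent in $\delta_{n+1}$ is smaller than $2^{n-1}$. □

## 6. Examples

**Example 1.** The table lists the orders with $n$ nodes. The rows for $\mathcal M_1$ and $\mathcal M_2$ assume $N\ge n$. The row for $\mathcal M_1$ also holds for $\mathcal M_c$ when $N\ge5n$.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Scalar order $2^{n-1}$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
| $\mathcal M_1$, maximal order | 2 | 4 | 7 | 13 | 24 | 44 | 81 |
| $\mathcal M_2$, method (10) | 2 | 4 | 8 | 16 | 31 | 61 | 120 |
| $\mathcal M_2$, upper bound | 2 | 4 | 8 | 16 | 31.8 | 63.4 | 126.4 |

**Example 2.** Consider a three-step scheme that uses $F(x)$, $F'(x)$, $F(y)$, $F(z)$ and any first-order integral divided differences between $x,y,z$. It has four nodes. By Theorem 3, no choice of substeps, Borel weight functions or inner-product coefficients gives an order above seven on a typical quartic system with $N\ge4$. The same holds for Steffensen-type schemes with nodes $x$, $x+F(x)$, $y$, $z$.

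For $k=2$, let $y$ be Newton's iterate and $z$ Ostrowski's. Then (9) turns the operator in (10) into

$$B_4=[z,y;F]+[z,x;F]-2[y,x;F]+F'(x)+[z,x,x;F](y-x),$$

and $z-B_4^{-1}F(z)$ has order eight in every Banach space. On the real line, the last term is obtained from $[z,x;F]-F'(x)$ by multiplying by $(y-x)/(z-x)$. Theorem 3 shows that, for $N\ge4$, no expression in the first-order data can take its place.

**Example 3.** On $\mathbb R^4$, let

$$F(u)=(u_1,\ u_2+u_1^2,\ u_3+u_2^2,\ u_4+u_1u_2u_3),\qquad x_*=0,$$

and start at $x_1=x_2=(\varepsilon,0,0,0)$. Method (10) with $k=1$ gives exactly

$$x_3=(0,\varepsilon^2,0,0),\qquad x_4=(0,0,\varepsilon^4,-\varepsilon^7/3),\qquad x_5=(0,0,0,-\varepsilon^7/6).$$

Each error points in a new direction, as in the proof of Theorem 2. With $k=2$, the points $x_3$ and $x_4$ are the same, and $x_5=0$.

## 7. Conclusions

In sufficiently high dimension, the tribonacci numbers replace the Kung–Traub orders for methods built from values and first-order integral or componentwise divided differences. The order four of method (2) is the last scalar optimal order that survives. In infinite dimension, Potra's method is optimal per node among all methods using values and first-order integral divided differences. Each further order of integral divided differences restores the scalar order for exactly two more nodes.

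Two cases are not settled here. For $k\ge2$ and $N\ge n\ge2k+2$, we only locate the maximal order between $P_{n+1}$ and $Q_{n+1}$. We also do not determine the maximal order when the dimension is small compared with the number of nodes.
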